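# Learning Arbitrary Graphs from Node-Perturbed Views with Unknown Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs are usually learned from smooth signals without knowledge of the filter that made the signals smooth. One data set then cannot determine the graph, and existing guarantees compensate by assuming sparsity, generic edge weights or a parametric filter. In this paper, we show that views which differ at a few perturbed nodes remove the ambiguity for worst-case graphs. The graph shared by the views is arbitrary, provided that it is not almost empty or almost uniformly complete, and each view has its own unknown filter. We first prove that two views, each with one randomly rewired node, almost surely determine both graphs up to a common scale and offset. The perturbed nodes may be unknown and may form a constant fraction of all nodes. We then prove that with three views and a fixed number of known, randomly rewired nodes, an eigenvector computation has error $O(n^3/(\kappa\sqrt d))$ uniformly over graphs and filters. Here $n$ is the number of nodes, $d$ is the number of sub-Gaussian signals per view, and $\kappa$ is the smallest slope of the power spectra. One perturbed node therefore makes every such graph learnable in polynomial time from a number of signals polynomial in $n$ and $1/\kappa$.

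## 1 INTRODUCTION

The interactions in a biological or physical network often have to be inferred from measurements on its nodes. A common approach treats the measurements as smooth graph signals, that is, as outputs of a low-pass filter of the graph Laplacian (Dong et al., 2016; Kalofolias, 2016). The filter is rarely known.

Data are also often collected under several conditions, which gives several related graphs, or views. In the perturbed node model of Mohan et al. (2014), the views differ only in the edges at a few nodes. The paper *Node-Based Multiple Graph Learning with Theoretical Guarantees* carried this model from precision matrices to smooth signals. Its estimator, PN-TVL, performs well in simulations under three different filters. However, its error bound does not tend to zero with the sample size, and its authors suggest that convergence depends on the true topology. This leaves a basic question open: which graphs can be learned from node-perturbed views when the filters are unknown?

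In this paper, we show that essentially all of them can. The reason is that a filter spreads a local change over the graph. Requiring the change to be local therefore singles out the true Laplacians among all matrices with the same eigenvectors.

The main contributions are:

- **Identifiability from two views.** For every shared graph that satisfies an elementary nondegeneracy condition, one random row in each view suffices to determine both graphs. The perturbed nodes need not be known, and the estimation error has no floor (Theorem 5.1).
- **Polynomial sample complexity from three views.** We give an error bound that is uniform over graphs and filters, with no sparsity, incoherence or eigengap assumption (Theorem 5.2). It yields recovery of every edge weight in polynomial time (Corollary 5.3).
- **A local method for commuting Laplacians.** Comparing three views turns the commutation equations into a rigidity problem on a bounded number of nodes. This is what makes a worst-case polynomial bound possible.

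## 2 BACKGROUND

### 2.1 RELATED WORK

Inference with an unknown filter has mostly been based on the fact that the covariance commutes with the graph operator. Segarra et al. (2017) select a sparse commuting matrix, and Navarro et al. (2022) extend this to several graphs with edge-based similarity. Their guarantees assume rank and dual-certificate conditions on large matrices built from the covariances. Liu et al. (2023) prove convergence to the solution set of a population problem, which need not be the true graph. Egilmez et al. (2019) restrict the filter to parametric families.

The closest earlier work is by Barsotti et al. (2014) and De Castro et al. (2017). They introduced the commutator criterion that we use, and proved identifiability for almost every choice of weights when suitable entries are known to be zero. Our results need no known zeros and hold for every choice of the shared weights satisfying (A1) below, including unweighted graphs with many symmetries. We also bound the conditioning of the problem instead of assuming it. The random model is in the spirit of smoothed analysis (Spielman & Teng, 2004), but only the perturbed rows are random.

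Among node-based methods, Banerjee et al. (2025) study views with common hubs. Their identifiability result concerns the splitting of given Laplacians into shared and individual parts. To our knowledge, no earlier result gives a polynomial sample bound for worst-case dense graphs with nonparametric unknown filters.

### 2.2 NOTATIONS

The node set is $V=\{1,\dots,n\}$. A weight matrix $W$ is symmetric with zero diagonal, and its Laplacian is $L(W)=\operatorname{diag}(W\mathbf 1)-W$. True weights are nonnegative, while candidate weights may have either sign. We write $[A,B]=AB-BA$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The norm $\|\varphi\|$ of a polynomial is the Euclidean norm of its coefficients.

Bold capitals denote block diagonal matrices with one $n\times n$ block per view. Every block of $\mathbf\Pi$ equals $I-\mathbf 1\mathbf 1^\top/n$.

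## 3 SMOOTHNESS BASED GRAPH LEARNING

A smooth signal is modeled as $x=h(L)x_0$, where $x_0$ is white and $h$ is decreasing. Its covariance is $f(L)$ with $f=h^2$. Additive white noise adds a constant to $f$.

Replacing every weight $W_{ij}$ by $\alpha W_{ij}+\beta$ changes the eigenvalues on $\mathbf 1^\perp$ from $\lambda$ to $\alpha\lambda+n\beta$, and an unknown filter absorbs this change. The weights can therefore be learned only up to a scale and an offset. The offset is determined if some edge is absent, and the scale is a choice of units.

### 3.1 SINGLE VIEW GRAPH LEARNING

With one view the ambiguity is much larger. Let $L$ be the Laplacian of a connected graph with at least three distinct nonzero eigenvalues. For $t>0$, put
$$L_t=L(I+tL)^{-1}=t^{-1}\{I-(I+tL)^{-1}\}.$$
The matrix $(I+tL)^{-1}$ has positive entries, so $L_t$ is a valid Laplacian. The decreasing filter $h_t(\mu)=h(\mu/(1-t\mu))$ satisfies $h_t(L_t)=h(L)$, so the two graphs generate the same signals. They are not related by a scale and an offset, because $\lambda/(1+t\lambda)$ is strictly concave.

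## 4 PROBLEM FORMULATION: PERTURBED NODE MODEL WITH UNKNOWN FILTERS

There are $K$ views with weight matrices $W^{(k)}$ and Laplacians $L^{(k)}$, collected in $\mathbf L^*$. A set $S$ of $r\ge1$ nodes is perturbed. On $U=V\setminus S$ the views agree:
$$W^{(k)}_{ij}=w_{ij}\qquad(i,j\in U).$$
We impose the agreement on weights, because a perturbed node also changes the diagonal Laplacian entries of its neighbors. View $k$ supplies $d$ signals, the columns of $X^{(k)}\in\mathbb R^{n\times d}$. The blocks of $\widehat{\mathbf\Sigma}$ are $\widehat\Sigma^{(k)}=X^{(k)}X^{(k)\top}/d$.

For $T\subseteq V$, let $\mathbb L_T$ be the linear space of matrices with blocks $L(Z^{(1)}),\dots,L(Z^{(K)})$ whose weights agree on all pairs in $V\setminus T$. We remove the scale and the offset by taking as our target
$$\mathbf L^\circ=\frac{\mathbf L^*-\bar\lambda\mathbf\Pi}{\|\mathbf L^*-\bar\lambda\mathbf\Pi\|_F},\qquad \bar\lambda=\frac{\operatorname{tr}\mathbf L^*}{K(n-1)}.$$
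Let $\mathcal S=\{S\}$ if $S$ is known, and let $\mathcal S$ consist of all $r$-element sets otherwise. The estimator $(\widehat S,\widehat{\mathbf M})$ solves
$$\min_{S'\in\mathcal S}\ \min_{\mathbf M\in\mathbb L_{S'}}\ \|[\widehat{\mathbf\Sigma},\mathbf M]\|_F\quad\text{s.t.}\quad \operatorname{tr}\mathbf M=0,\quad\|\mathbf M\|_F=1.\tag{4.1}$$
The inner problem asks for a smallest eigenvector of a matrix of order $O(n^2)$ and has no tuning parameter. Algorithm 1 converts its solution to edge weights.

---

**Algorithm 1** Learning node-perturbed views with unknown filters

**Input:** $X^{(1)},\dots,X^{(K)}$ and $\mathcal S$. **Output:** weight matrices $\widehat W^{(k)}$.

1. Solve (4.1).
2. Find unit vectors $u,u'\perp\mathbf 1$ that respectively maximize and minimize the quadratic form of $\widehat\Sigma^{(1)}$.
3. Choose the sign of $\widehat{\mathbf M}$ so that $u^\top\widehat M^{(1)}u\le u'^\top\widehat M^{(1)}u'$.
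4. Apply to all weights $-\widehat M^{(k)}_{ij}$, $i\ne j$, the increasing affine map that makes the smallest $0$ and the largest $1$.

---

## 5 THEORETICAL ANALYSIS

The results use three assumptions.

**(A1)** The set $U$ contains $5r$ disjoint triples $(p,p',m)$ of distinct nodes with $|w_{pm}-w_{p'm}|\ge\omega>0$. We call such triples *uneven*.

If (A1) fails for every $\omega>0$, then deleting fewer than $15r$ nodes from $U$ leaves all weights equal. An unweighted shared graph thus satisfies (A1) with $\omega=1$ unless deleting that many nodes makes it empty or complete.

**(A2)** Given the graphs, the signals in view $k$ are i.i.d. with mean zero and covariance $\Sigma^{(k)}=f_k(L^{(k)})$. They are sub-Gaussian, scaled so that $\mathbb E e^{\langle u,x\rangle}\le e^{|u|^2/2}$ for all $u$.

**(A3)** For some $\kappa>0$, we have $|f_k(\lambda)-f_k(\lambda')|\ge\kappa|\lambda-\lambda'|$ for all eigenvalues $\lambda,\lambda'$ of $L^{(k)}$ on $\mathbf 1^\perp$ and all $k$.

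Strictly decreasing functions $f_k$ always satisfy (A3) for some $\kappa$. The functions may differ between views and may depend on the graphs. The estimator knows neither them nor $\kappa$.

Let $\Gamma(T)\in[0,\infty]$ be the smallest constant such that
$$\min_{\alpha,\beta}\|\mathbf M-\alpha\mathbf L^*-\beta\mathbf\Pi\|_F\le\Gamma(T)\,\|[\mathbf L^*,\mathbf M]\|_F\qquad\text{for all }\mathbf M\in\mathbb L_T.$$
It depends only on the graphs.

**Theorem 5.1 (Two views).** *Let $K=2$, assume (A1), and let $\mathcal S$ consist of all $r$-element sets. Choose $v_1,v_2\in S$, possibly equal. Draw row $v_1$ of $W^{(1)}$ and row $v_2$ of $W^{(2)}$ from any joint density, with all other weights fixed arbitrarily. Then almost surely $\Gamma=\max_{S'\in\mathcal S}\Gamma(S')$ is finite. On this event, under (A2) and (A3):*

1. *Any two graphs that agree outside some $r$ nodes, and that produce the covariances $\Sigma^{(1)},\Sigma^{(2)}$ under some filters, have weights $\alpha W^{(k)}_{ij}+\beta$ with $\alpha,\beta$ common to both views.*
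2. *For $d\ge n$, with probability at least $1-\delta$ over the signals,*
$$\min_\pm\|\widehat{\mathbf M}\pm\mathbf L^\circ\|_F\le\frac{C_\delta\Gamma}{\kappa}\sqrt{\frac nd}.$$
3. *If every node of $S$ has more than $r$ changed edges, then $\mathbb P(\widehat S=S)\to1$ as $d\to\infty$.*

Here $r$ can be as large as $n/16$. Finiteness of $\Gamma$ does not exclude an exponential sample size. Our main result rules this out when there is a third view.

**Theorem 5.2 (Three views).** *Let $K=3$, $\mathcal S=\{S\}$ and $n\ge\binom{3r+4}{4}+10r$. Assume (A1) and that all weights lie in $[0,1]$. Let the weights $W^{(k)}_{iv}$ with $i\in U$, $v\in S$, $k\le3$ be independent, with densities bounded by $\rho$. All other weights are fixed arbitrarily. For each $\delta\in(0,1)$ there is $C=C(r,\rho,\omega,\delta)$ such that, with probability at least $1-\delta$,*
$$\Gamma(S)\le Cn^{5/2}.\tag{5.1}$$
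*Consequently, under (A2) and (A3) and for $d\ge n$, with probability at least $1-2\delta$,*
$$\min_\pm\|\widehat{\mathbf M}\pm\mathbf L^\circ\|_F\le\frac{Cn^3}{\kappa\sqrt d}.\tag{5.2}$$

For $r=1$ the theorem applies to all $n\ge45$. It allows an adversary to choose both the graph and the rewiring, provided that the rewired weights are then jittered uniformly in intervals of length $1/\rho$.

**Corollary 5.3 (Recovery of all edges).** *In the setting of Theorem 5.2, assume (A2) and (A3), with $f_1$ decreasing on the eigenvalues in (A3). Suppose that the smallest weight over all views is $0$ and the largest is $1$. If $0<\varepsilon<1$ and $d\ge Cn^9/(\kappa\varepsilon)^2$, then with probability at least $1-2\delta$ Algorithm 1 satisfies*
$$\max_{k,i,j}|\widehat W^{(k)}_{ij}-W^{(k)}_{ij}|\le\varepsilon.$$
*The set $S$ need not be supplied if, in view 1, every degree in $S$ exceeds twice the largest degree in $U$ by at least $\theta n$, where $\theta>0$ and $n\ge Cr/\theta^2$.*

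In particular, rounding recovers an unweighted shared graph exactly. For large $n$, the degree condition holds with high probability if the rewired weights are uniform on $[0,1]$ and the shared graph has weighted degrees at most $n/5$.

**The role of the filter.** The Tikhonov filter $(1+\alpha\lambda)^{-1}$ has $\kappa\ge2\alpha(1+\alpha n)^{-3}$. The pseudoinverse filter, scaled by the smallest nonzero eigenvalue $\lambda_2$, has $\kappa\ge2\lambda_2^2/n^3$. The heat filter $e^{-\alpha\lambda}$ has $\kappa\ge2\alpha e^{-2\alpha\lambda_{\max}}$, which can be exponentially small at long diffusion times.

The factor $(\kappa\varepsilon)^{-2}$ cannot be removed. Take Gaussian signals with $f(\lambda)=1-\kappa\lambda$ and $\kappa\le1/(2n)$. Changing one weight by $3\varepsilon$ changes the law of the data by $O(d\kappa^2\varepsilon^2)$ in Kullback–Leibler divergence.

**The role of the other hypotheses.** Some condition like (A1) is necessary, since the views can be rescaled separately when the shared graph is empty. Continuous perturbations are also needed for a statement about all graphs. If two nodes of $U$ have identical weights to all other nodes in every view, the Laplacian of the edge between them commutes with every $L^{(k)}$. A shared graph with more than $2^{Kr}$ mutual twins retains such a pair under any $0/1$ rewiring.

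## 6 CONCLUSIONS

Node-perturbed views resolve an ambiguity that no number of signals from one view can resolve. Two views identify every nondegenerate graph under unknown filters, and three views give a polynomial error bound.

Several questions remain open. We have not bounded $\Gamma$ polynomially for two views, or for unknown perturbed nodes without a degree gap. The powers of $n$ are unlikely to be optimal, and the constant in Theorem 5.2 is not explicit. The results concern the estimator (4.1) and do not establish consistency of PN-TVL.

## REFERENCES

*Node-Based Multiple Graph Learning with Theoretical Guarantees.* Manuscript.

B. Banerjee, M. Alwardat, T. Maiti and S. Aviyente. Co-hub node based multiview graph learning with theoretical guarantees. arXiv:2512.12435, 2025.

F. Barsotti, Y. De Castro, T. Espinasse and P. Rochet. Estimating the transition matrix of a Markov chain observed at random times. *Statist. Probab. Lett.*, 2014.

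A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

Y. De Castro, T. Espinasse and P. Rochet. Reconstructing undirected graphs from eigenspaces. *JMLR*, 2017.

X. Dong, D. Thanou, P. Frossard and P. Vandergheynst. Learning Laplacian matrix in smooth graph signal representations. *IEEE Trans. Signal Process.*, 2016.

H. Egilmez, E. Pavez and A. Ortega. Graph learning from filtered signals: graph system and diffusion kernel identification. *IEEE Trans. Signal Inf. Process. Netw.*, 2019.

V. Kalofolias. How to learn a graph from smooth signals. *AISTATS*, 2016.

S. Liu, L. Zhu and A. M.-C. So. LogSpecT: feasible graph learning model from stationary signals with recovery guarantees. arXiv:2305.01379, 2023.

K. Mohan, P. London, M. Fazel, D. Witten and S.-I. Lee. Node-based learning of multiple Gaussian graphical models. *JMLR*, 2014.

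M. Navarro, Y. Wang, A. Marques, C. Uhler and S. Segarra. Joint inference of multiple graphs from matrix polynomials. *JMLR*, 2022.

S. Segarra, A. Marques, G. Mateos and A. Ribeiro. Network topology inference from spectral templates. *IEEE Trans. Signal Inf. Process. Netw.*, 2017.

B. S. Shastry. A class of parameter dependent commuting matrices. arXiv:cond-mat/0501502, 2005.

D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2011.

# APPENDIX

## A PRELIMINARY RESULTS

We use three known facts.

- **(F1)** Under (A2), for $K\le3$ and $d\ge n$, we have $\eta:=\|\widehat{\mathbf\Sigma}-\mathbf\Sigma\|_2\le C_\delta\sqrt{n/d}$ with probability at least $1-\delta$ (Vershynin, 2011, Theorem 5.39 and Remark 5.40).
- **(F2)** If $\varphi$ has degree at most two and $\|\varphi\|=1$, then $\{x\in[-1,1]^m:|\varphi(x)|\le\epsilon\}$ has volume at most $C_m\sqrt\epsilon$ (Carbery & Wright, 2001).
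- **(F3)** If a matrix depends rationally on parameters, its nullity at almost every parameter is at most its nullity at any one parameter where it is defined. Indeed, a minor that is nonzero somewhere is nonzero almost everywhere.

**Lemma A.1.** *For weight matrices $W,Z$ and $i\ne j$,*
$$[L(W),L(Z)]_{ij}=\sum_{l\ne i,j}\big\{(W_{il}-W_{ij})(Z_{jl}-Z_{ij})-(Z_{il}-Z_{ij})(W_{jl}-W_{ij})\big\}.$$

*Proof.* The entry equals
$$\sum_{l\ne i,j}(W_{il}Z_{jl}-Z_{il}W_{jl})-Z_{ij}\{L(W)_{ii}-L(W)_{jj}\}+W_{ij}\{L(Z)_{ii}-L(Z)_{jj}\}.$$
Substitute $L(W)_{ii}-L(W)_{jj}=\sum_{l\ne i,j}(W_{il}-W_{jl})$, and likewise for $Z$. $\square$

**Lemma A.2.** *Let $\mathcal R_0,\mathcal R_1$ be linear maps between the same Euclidean spaces, and let $\mathcal N=\{y\in\ker\mathcal R_0:\mathcal R_1y\in\operatorname{ran}\mathcal R_0\}$. Then $\dim\ker(\mathcal R_0+t\mathcal R_1)\le\dim\mathcal N$ for all small $t\ne0$.*

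*Proof.* Let $P$ project onto $\operatorname{ran}\mathcal R_0$. For $t\ne0$, the kernel in question is that of $y\mapsto(\mathcal R_0y+tP\mathcal R_1y,\ (I-P)\mathcal R_1y)$. At $t=0$ this map has kernel $\mathcal N$, and rank is lower semicontinuous. $\square$

**Lemma A.3.** *Under (A2) and (A3), if $S\in\mathcal S$ and $\Gamma=\max_{S'\in\mathcal S}\Gamma(S')<\infty$, then $\min_\pm\|\widehat{\mathbf M}\pm\mathbf L^\circ\|_F\le6\Gamma\eta/\kappa$.*

*Proof.* Since $\mathbf L^\circ$ is feasible and commutes with $\mathbf\Sigma$,
$$\|[\mathbf\Sigma,\widehat{\mathbf M}]\|_F\le2\eta+\|[\widehat{\mathbf\Sigma},\widehat{\mathbf M}]\|_F\le2\eta+\|[\widehat{\mathbf\Sigma},\mathbf L^\circ]\|_F\le4\eta.$$
Use an orthonormal eigenbasis of $L^{(k)}$ that contains the constant vector. The row and column of $\widehat M^{(k)}$ belonging to that vector vanish. Commuting with $L^{(k)}$ multiplies entry $(a,b)$ by $\lambda_a-\lambda_b$, and commuting with $\Sigma^{(k)}$ multiplies it by $f_k(\lambda_a)-f_k(\lambda_b)$. Hence $\|[\mathbf L^*,\widehat{\mathbf M}]\|_F\le4\eta/\kappa$.

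Both $\widehat{\mathbf M}$ and $\mathbf L^\circ$ are unit vectors orthogonal to $\mathbf\Pi$. The sine of their angle is therefore at most $4\Gamma\eta/\kappa$. Their distance up to sign is at most $\sqrt2$ times that sine. $\square$

## B ANALYSIS OF TWO VIEWS

We scale up the two random rows, so that each view becomes a small perturbation of a star. Matrices commuting with a star have an explicit form, closely related to the commuting families of Shastry (2005).

### B.1 A LEMMA ON TWO STARS

For a vector $b$ with distinct nonzero entries, define
$$\Lambda_b(y)_{ij}=\frac{b_iy_j-b_jy_i}{b_i-b_j}\qquad(i\ne j).$$
This is the slope between the points $(1/b_i,y_i/b_i)$ and $(1/b_j,y_j/b_j)$. In particular, $\Lambda_b(\alpha b+\beta\mathbf 1)_{ij}=\beta$.

**Lemma B.1.** *Let $w$ be nonconstant on the pairs of a set $I$ with $|I|\ge5$. For almost every $a,b\in\mathbb R^I$, the equation $\Lambda_a(x)-\Lambda_b(y)=\theta w$ implies $\theta=0$, $x=\alpha_1a+\beta\mathbf 1$ and $y=\alpha_2b+\beta\mathbf 1$ for some $\alpha_1,\alpha_2,\beta$.*

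*Proof.* The stated solutions form a three-dimensional space. By (F3), it suffices to find one $(a,b)$ at which a subset of the equations has no other solution. Label the nodes so that $w_{13}\ne w_{23}$, and discard the equation for $\{1,2\}$. Take $a_1=a_2$ and $b_1=b_2$, with the entries otherwise generic. Subtracting the equations for $\{1,j\}$ and $\{2,j\}$ gives
$$\theta(w_{1j}-w_{2j})=(x_1-x_2)\frac{a_j}{a_j-a_1}-(y_1-y_2)\frac{b_j}{b_j-b_1},\qquad j=3,4,5.$$
A fixed nonzero vector in $\mathbb R^3$ is not in the span of two generic vectors, so $\theta=0$.

Put $z=\Lambda_a(x)=\Lambda_b(y)$ on the retained pairs. Around any triangle not containing both 1 and 2, the slope interpretation gives
$$\sum_{\rm cyc}z_{ij}(a_i^{-1}-a_j^{-1})=\sum_{\rm cyc}z_{ij}(b_i^{-1}-b_j^{-1})=0.$$
The two coefficient vectors span $\mathbf 1^\perp\subset\mathbb R^3$, so $z$ is constant on the triangle. These triangles connect all retained pairs, so $z$ equals a constant $\beta$. Then $\Lambda_a(x-\beta\mathbf 1)=0$, which makes $x-\beta\mathbf 1$ proportional to $a$. The same argument applies to $y$. $\square$

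### B.2 PROOF OF THEOREM 5.1

Fix $S'\in\mathcal S$, and put $T=S\cup S'$ and $U'=V\setminus T$. We show that, for almost every choice of the random rows, the kernel of $[\mathbf L^*,\cdot\,]$ on $\mathbb L_T$ has dimension at most two. It then equals $\operatorname{span}\{\mathbf L^*,\mathbf\Pi\}$, so $\Gamma(S')\le\Gamma(T)<\infty$. By (F3), one real choice of the rows suffices.

Let $b^k$ be row $v_k$ of $W^{(k)}$, and let $A^k$ be $W^{(k)}$ with that row and column set to zero. Replace $b^k$ by $b^k/t$ and multiply the commutator by $t$. The resulting map is $\mathcal R_0+t\mathcal R_1$. Here $\mathcal R_0$ is the commutator with the Laplacians of the two stars, and $\mathcal R_1$ is the commutator with the $L(A^k)$. We will choose the $b^k$, with distinct nonzero entries, so that the space $\mathcal N$ of Lemma A.2 has dimension at most two. Write $a,b$ for the restrictions of $b^1,b^2$ to $U'$, and take them generic.

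**Step 1: the kernel of $\mathcal R_0$.** Let $(Z^1,Z^2)$ be the weights of an element of $\mathcal N$, and let $y^k$ be row $v_k$ of $Z^k$. For $i,j\ne v_k$, Lemma A.1 gives
$$b^k_iy^k_j-b^k_jy^k_i-(b^k_i-b^k_j)Z^k_{ij}=0.$$
Thus $Z^k=\Lambda_{b^k}(y^k)$ away from $v_k$. The two matrices agree on $U'$, so Lemma B.1 gives $y^k_i=\alpha_kb^k_i+\beta$ for $i\in U'$.

Subtract the constant weights $\beta$, which belong to $\mathcal N$. Now $Z^k$ vanishes on pairs in $U'$. For $i\in U'$ and $u\in T\setminus\{v_k\}$,
$$Z^k_{iv_k}=\alpha_kb_i^k,\qquad Z^k_{iu}=\theta_{ku}g^{ku}_i,\qquad\text{where}\quad g^{ku}_i=\frac{b^k_i}{b^k_i-b^k_u},\quad\theta_{ku}=y^k_u-\alpha_kb^k_u.$$
The numbers $\alpha_k,\theta_{ku}$ determine $y^k$, and hence $Z^k$. It remains to prove that $\alpha_1=\alpha_2$ and that every $\theta_{ku}$ is zero.

**Step 2: the first-order condition.** There is $Z'$ with $\mathcal R_0Z'+\mathcal R_1Z=0$. Let $y'^k$ be row $v_k$ of $Z'^k$. On pairs in $U'$, Lemma A.1 turns this equation into
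$$Z'^k=\Lambda_{b^k}(y'^k)+\alpha_kw+\sum_u\theta_{ku}R^{ku},\qquad R^{ku}_{ij}=\frac{(A^k_{iu}-w_{ij})g^{ku}_j-(A^k_{ju}-w_{ij})g^{ku}_i}{b^k_i-b^k_j}.$$
We have $Z'^1=Z'^2$ on $U'$. It therefore suffices to make $w$ and the matrices $R^{ku}$ linearly independent modulo $\mathcal V=\operatorname{ran}\Lambda_a+\operatorname{ran}\Lambda_b$. The space $\mathcal V$ does not depend on the entries $b^k_u$ with $u\in T$, which we now choose.

**Step 3: independence.** At least $4r$ of the uneven triples lie in $U'$, and there are at most $4r-2$ pairs $(k,u)$. Give each pair its own triple $(p,p',m)$. Exchanging $p$ and $p'$ if needed, we have $w_{pm}\ne A^k_{mu}$. Call $p$ the center of $(k,u)$, and let $I$ be $U'$ without the centers. The set $I$ contains every $m$ and two whole uneven triples.

As $b^k_u\to b^k_p$, the matrix $R^{ku}/g_p^{ku}$ converges to a matrix $\bar R^{ku}$ supported on pairs containing $p$, with
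$$\bar R^{ku}_{pj}=\frac{w_{pj}-A^k_{ju}}{b^k_p-b^k_j}.$$
Independence modulo $\mathcal V$ is an open condition, so we may check it for these limits. Suppose that
$$\Lambda_a(x)-\Lambda_b(y)=\theta w+\sum_{k,u}t_{ku}\bar R^{ku}.$$
The sum vanishes on pairs in $I$. By Lemma B.1, $\theta=0$, and after subtracting $(\alpha_1'a+\beta'\mathbf 1,\alpha_2'b+\beta'\mathbf 1)$ for suitable scalars we may assume $x=y=0$ on $I$.

If $p$ is the center of $(2,u)$, the equations on the pairs $\{p,j\}$ with $j\in I$ become
$$t_{2u}(w_{pj}-A^2_{ju})=y_pb_j-x_p\,a_j\frac{b_p-b_j}{a_p-a_j}.$$
The vector multiplying $t_{2u}$ is fixed and is nonzero at $j=m$. As $(a,b)$ varies, the two vectors on the right range over a dense set of pairs in $\mathbb R^I$. For generic $(a,b)$ their span misses the fixed vector, so $t_{2u}=0$. By symmetry $t_{1u}=0$. This proves independence, and hence $\Gamma<\infty$ almost surely.

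**Step 4: consequences.** Graphs as in part 1 define an element of some $\mathbb L_{S'}$ that commutes with $\mathbf\Sigma$. By (A3) it commutes with $\mathbf L^*$, as in Lemma A.3. It therefore lies in $\operatorname{span}\{\mathbf L^*,\mathbf\Pi\}$. Part 2 follows from Lemma A.3 and (F1). Under the hypothesis of part 3, $S$ is the only $r$-element set that meets all changed edges. Thus $\mathbf L^\circ$ has positive distance from every other $\mathbb L_{S'}$, and part 3 follows from part 2. $\square$

## C ANALYSIS OF THREE VIEWS

Throughout this appendix, positive constants $c,C$ depend only on $(r,\rho,\omega,\delta)$.

### C.1 THE LOCAL EQUATIONS

Write $x\in\mathbb R^{3r}$ as $(x^1,x^2,x^3)$, and put $\sigma^k(x)=\langle x^k,\mathbf 1\rangle$. Define
$$\gamma=(\sigma^2-\sigma^3,\ \sigma^3-\sigma^1,\ \sigma^1-\sigma^2),\qquad q_y(x)=\sum_k\gamma^k(x)\langle y^k,x^k\rangle.$$
Superscripts here are view indices. We have $\sum_k\gamma^k=\sum_k\gamma^k\sigma^k=0$ and $\gamma(\mathbf 1)=0$. The part of $q_y$ that is bilinear in $(x^1,x^2)$ is $\sigma^2\langle y^1,x^1\rangle-\sigma^1\langle y^2,x^2\rangle$, and the other pairs are analogous. Hence
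$$q_y\equiv0\iff y\in\mathbb R\mathbf 1.\tag{C.1}$$
Also define
$$\varphi_{b,y}(x)=\sum_k\gamma^k(b-x)\langle y^k,x^k\rangle=\sum_k\gamma^k(b)\langle y^k,x^k\rangle-q_y(x).$$
A unit vector $y$ either has distance at least $1/4$ from $\mathbb R\mathbf 1$, or has $|y^k|\ge1/4$ for all $k$. Using the quadratic part in the first case and the linear part in the second gives
$$\|\varphi_{b,y}\|\ge c\min\{1,|\gamma(b)|\}\,|y|.\tag{C.2}$$

For $i\in U$, let $B_i\in\mathbb R^{3r}$ list the true weights from $i$ to $S$ in the three views. For $\mathbf M\in\mathbb L_S$, let $Y_i$ list the corresponding candidate weights, and let $z_{ij}$ be its shared weights. By Lemma A.1, for $i\ne j$ in $U$,
$$[L^{(k)},M^{(k)}]_{ij}=\Phi_{ij}+P^k_{ij}(Y)-\sigma^k(B_i-B_j)\,z_{ij},\tag{C.3}$$
$$P^k_{ij}(Y)=\langle B^k_i-w_{ij}\mathbf 1,Y^k_j\rangle-\langle Y^k_i,B^k_j-w_{ij}\mathbf 1\rangle.$$
Here $\Phi_{ij}$ collects the terms with $l\in U$ and does not depend on $k$. Multiplying by $\gamma^k(B_i-B_j)$ and summing over $k$ eliminates both $\Phi_{ij}$ and $z_{ij}$. What remains is
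$$(\mathcal RY)_{ij}:=\sum_k\gamma^k(B_i-B_j)P^k_{ij}(Y),$$
which involves only the nodes $i$ and $j$.

Call $Y$ *trivial* if
$$Y_i^k=Q_kB_i^k+\beta\mathbf 1,\qquad Q_k=Q_k^\top,\qquad Q_k\mathbf 1=\alpha\mathbf 1,\tag{C.4}$$
with $\alpha,\beta$ common to all views. Substitution gives
$$P^k_{ij}(Y)=(\alpha w_{ij}+\beta)\,\sigma^k(B_i-B_j),\tag{C.5}$$
so trivial vectors lie in $\ker\mathcal R$.

### C.2 RIGIDITY ON A BOUNDED SET OF NODES

Put $N=\binom{3r+4}4$. Let $J\subseteq U$ consist of $3r$ disjoint uneven triples and a set $J_0$ of $N$ further nodes. Let $\mathcal R_J$ be $\mathcal R$ restricted to the nodes and pairs in $J$.

**Lemma C.1.** *For almost every $(B_i)_{i\in J}$, the kernel of $\mathcal R_J$ consists of the trivial vectors.*

*Proof.* The trivial vectors have the same dimension whenever the $B_i$ affinely span $\mathbb R^{3r}$. By (F3), one real configuration with no larger kernel suffices. Replacing $B$ by $B/t$ and multiplying by $t^2$ turns $\mathcal R_J$ into $\mathcal R_0+t\mathcal R_1$. Here $\mathcal R_0$ is the operator for $w=0$, and
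$$(\mathcal R_1Y)_{ij}=w_{ij}\sum_k\gamma^k(B_i-B_j)\langle Y^k_i-Y^k_j,\mathbf 1\rangle.$$
We show that the space $\mathcal N$ of Lemma A.2 contains only trivial vectors for a suitable configuration.

Choose the points $B_j$, $j\in J_0$, generically. Then every $\gamma^k(B_j)$ is nonzero, and evaluation at these points is a bijection from the polynomials of degree at most four to $\mathbb R^{J_0}$. The remaining points will satisfy $\gamma(B_i)\ne0$.

*The kernel of $\mathcal R_0$.* Let $\mathcal R_0Y=0$. For $v\in S$, regard $B^k_v$, $Y^k_v$ and $\gamma^k$ as vectors indexed by $J_0$, multiplied entrywise. With $f\vee g=fg^\top+gf^\top$, the equations on $J_0$ read
$$\sum_{k,v}\big\{(\gamma^kB^k_v)\vee Y^k_v-B^k_v\vee(\gamma^kY^k_v)\big\}=0.$$
Let $\mathcal E$ be the span of the polynomials $x^k_v$ and $\gamma^kx^k_v$, identified with their values on $J_0$. Applying the last matrix to any $\zeta\perp\mathcal E$ gives
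$$\sum_{k,v}\big\{\langle\zeta,Y^k_v\rangle\,\gamma^kx^k_v-\langle\zeta,\gamma^kY^k_v\rangle\,x^k_v\big\}\equiv0.$$
The linear part gives $\langle\zeta,\gamma^kY^k_v\rangle=0$. By (C.1), the quadratic part shows that $\langle\zeta,Y^k_v\rangle$ does not depend on $(k,v)$.

For $k\ne l$, there are therefore $\psi,\psi',\psi''\in\mathcal E$ with $\gamma^kY^k_v=\psi$, $\gamma^lY^l_v=\psi'$ and $Y^k_v-Y^l_v=\psi''$. The relation $\gamma^l\psi-\gamma^k\psi'=\gamma^k\gamma^l\psi''$ has degree at most four, so it holds identically. The linear forms $\gamma^k,\gamma^l$ are coprime, so $\gamma^k$ divides $\psi$. Thus $Y^k_v$ is an affine function $\ell$ of the point $B_j$, and $\gamma^k\ell\in\mathcal E$.

No element of $\mathcal E$ contains a product of two coordinates from the same view. Hence $\ell$ depends only on $x^k$, and $Y^k_j=Q_kB^k_j+\beta^k$ on $J_0$ for some matrices $Q_k$ and vectors $\beta^k$. The equations on $J_0\times J_0$ now give the polynomial identity
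$$\sum_k\gamma^k(x-x')\big\{\langle x^k,(Q_k-Q_k^\top)x'^k\rangle+\langle\beta^k,x^k-x'^k\rangle\big\}\equiv0.$$
Its quadratic part and (C.1) give $\beta^k=\beta\mathbf 1$. Its cubic part, with $x'$ supported in view $k$, gives $Q_k=Q_k^\top$.

The formula $Q_kB_i^k+\beta\mathbf 1$ defines an element of $\ker\mathcal R_0$ on all of $J$. After subtracting it, $Y$ vanishes on $J_0$. For $i\in J\setminus J_0$, the equations then say that $\varphi_{B_i,Y_i}(B_j)=0$ for all $j\in J_0$. So $Y_i=0$ by (C.2). We conclude that
$$\ker\mathcal R_0=\{Y_i^k=Q_kB_i^k+\beta\mathbf 1:\ Q_k=Q_k^\top\}.$$

*The first-order condition.* For such $Y$ we have $(\mathcal R_1Y)_{ij}=w_{ij}q_s(B_i-B_j)$, where $s=(Q_1\mathbf 1,Q_2\mathbf 1,Q_3\mathbf 1)$. Suppose that $\mathcal R_1Y=\mathcal R_0Y'$. For each triple $(p,p',m)$, set $B_p=B_{p'}=b$, with $b$ depending on the triple. Subtracting the equations for $\{p,j\}$ and $\{p',j\}$ gives
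$$(w_{pj}-w_{p'j})\,q_s(b-B_j)=\varphi(B_j)\qquad(j\in J_0\cup\{m\}),$$
where $\varphi=\varphi_{b,\,Y'_{p'}-Y'_p}$ has degree at most two and vanishes at $0$.

Let $\ell_j$, $j\in J_0$, be the Lagrange interpolation polynomials. Then $\varphi(x)=\sum_j\{\ell_j(x)-\ell_j(0)\}\varphi(B_j)$, so
$$(w_{pm}-w_{p'm})\,q_s(b-B_m)=\sum_{j\in J_0}\{\ell_j(B_m)-\ell_j(0)\}(w_{pj}-w_{p'j})\,q_s(b-B_j).$$
This is one linear condition on $q_s$ per triple. At $B_m=0$ it reduces to $q_s(b)=0$.

The forms $q_s$ make up a space of dimension $3r-1$. Choose the $3r$ points $b$ generically, so that $\gamma(b)\ne0$ and only the zero form vanishes at all of them. The conditions still force $q_s=0$ when the points $B_m$ are close to $0$, and we choose them so with $\gamma(B_m)\ne0$. By (C.1), $Q_k\mathbf 1=\alpha\mathbf 1$ for a common $\alpha$. Thus $Y$ is trivial. $\square$

**Lemma C.2.** *With probability at least $1-\delta/3$, every $(Y_i)_{i\in J}$ is within distance $C|\mathcal R_JY|$ of a trivial vector.*

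*Proof.* Let $t_0$ be the almost sure dimension of the trivial vectors. Let $\mu(w,B)$ be the $(t_0+1)$-th smallest eigenvalue of $\mathcal R_J^\top\mathcal R_J$. It is continuous in the weights $w$ on $J$ and in $B\in[0,1]^{3r|J|}$. The weights in $[0,1]$ whose chosen triples have gap at least $\omega$ form a compact set that does not depend on $n$. For each such $w$, Lemma C.1 gives $\mu(w,\cdot)>0$ almost everywhere.

It follows that $\sup_w\operatorname{vol}\{B:\mu(w,B)\le\epsilon\}\to0$ as $\epsilon\to0$. Indeed, suppose $w_l\to w$ and $\epsilon_l\to0$. By uniform continuity, $\{\mu(w_l,\cdot)\le\epsilon_l\}\subseteq\{\mu(w,\cdot)\le\epsilon_l+o(1)\}$, and the volume of the latter set tends to zero. The density of $B$ is at most $\rho^{3r|J|}$, which proves the lemma. $\square$

### C.3 TWO ANTI-CONCENTRATION BOUNDS

Both proofs use the standard combination of a net with a small-ball estimate.

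**Lemma C.3.** *For $i\in U\setminus J$, let $\tau_i$ be the supremum of $\|\varphi\|/\max_{j\in J_0}|\varphi(B_j-w_{ij}\mathbf 1)|$ over nonzero polynomials of degree at most two. Then $\mathbb E\tau_i^3\le C$.*

*Proof.* These polynomials form a space of dimension $D=\binom{3r+2}2\ge10$, and $N\ge7D/2$. Take an $\epsilon$-net of its unit sphere with at most $(3/\epsilon)^D$ elements. If $\tau_i>1/\epsilon$, some element of the net has absolute value at most $C\epsilon$ at all $N$ points. By independence and (F2), this has probability at most $C\epsilon^{N/2-D}\le C\epsilon^7$. Integrating the tail proves the claim. $\square$

For the next lemma fix one view, and write its Laplacian in blocks indexed by $U$ and $S$:
$$L=\begin{pmatrix}H&-B\\-B^\top&G\end{pmatrix},\qquad H=L(w)+\operatorname{diag}(B\mathbf 1).$$

**Lemma C.4.** *With probability at least $1-\delta/9$, all $g,g'\in\mathbb R^r$ with $g\perp\mathbf 1$ satisfy*
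$$|g|+|g'|/n\le C\sqrt n\,|(HBg+Bg')_{J_0}|.$$

*Proof.* Condition on the rows of $B$ outside $J_0$. The remaining $N\times r$ matrix $B_0$ has bounded density on a cube. Its smallest singular value is therefore at least $c$, except with probability $\delta/27$. Also $|(HBg)_{J_0}|\le Cn|g|$. This proves the inequality when $|g'|\ge C_1n|g|$, for a large constant $C_1$. It remains to show that $|(HBg+Bg')_{J_0}|\ge c/\sqrt n$ whenever $|g|=1$ and $|g'|\le C_1n$.

The $J_0\times J_0$ block of $H$ is $A+\Delta$, where $A$ is fixed and $\Delta=\operatorname{diag}(B_0\mathbf 1)$. Call $\Delta$ *bad* if more than $3N/4$ eigenvalues of $A+\Delta$ lie within $c_0$ of some number. Suppose that two independent copies $\Delta,\Delta'$ are bad. The two spectral subspaces intersect in dimension greater than $N/2$. On this intersection, $|(\Delta-\Delta'-\lambda I)x|\le2c_0|x|$ for some $\lambda$. Hence two diagonal entries of $\Delta-\Delta'$ are within $4c_0$ of each other, which has probability at most $Cc_0$. Thus $\mathbb P(\text{bad})^2\le Cc_0$, and we fix $c_0$ so that $\mathbb P(\text{bad})\le\delta/27$.

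Fix $(g,g')$ and use the orthogonal decomposition $B_0=B_\perp+sg^\top$, where $B_\perp g=0$. Since $g\perp\mathbf 1$, the matrix $\Delta$ depends only on $B_\perp$. Moreover,
$$(HBg+Bg')_{J_0}=(A+\Delta+\langle g,g'\rangle I)\,s+(\text{a vector not depending on }s).$$
If $\Delta$ is not bad, the matrix multiplying $s$ has at least $N/4$ singular values larger than $c_0$. By Fubini's theorem and the density bound, the probability that $\Delta$ is not bad and this vector has norm at most $2\epsilon$ is at most $C\epsilon^{N/4}$.

The vector is $Cn$-Lipschitz in $g$ and $C$-Lipschitz in $g'$. A net of $(Cn/\epsilon)^{2r}$ pairs therefore approximates it within $\epsilon$. Since $N\ge24r$, the union bound is at most $Cn^{2r}\epsilon^{4r}$. This is below $\delta/27$ for $\epsilon=c/\sqrt n$. $\square$

### C.4 PROOF OF THEOREM 5.2

**Step 1: a good event.** Put $\xi_i=1$ for $i\in J$ and $\xi_i=1+\tau_i/|\gamma(B_i)|$ for $i\in U\setminus J$. For $i\ne j$ in $U$, put
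$$\xi_{ij}=\frac{\xi_i+\xi_j}{|\gamma(B_i-B_j)|}.$$
Each $\gamma(B_j)$ has a bounded density in the plane $\mathbf 1^\perp\subset\mathbb R^3$. Hence $\mathbb E|\gamma(B_j)-x|^{-3/2}\le C$ for every $x$. The variable $\tau_i$ depends only on the points in $J_0$, so $\mathbb E\xi_i\le C$.

For $i\notin J$, Lemma C.3 and Hölder's inequality give $\mathbb E[\tau_i/|\gamma(B_i-B_j)|\mid B_i]\le C$. Thus $\mathbb E\xi_{ij}\le C$ for all pairs. By Markov's inequality, with probability at least $1-\delta/3$,
$$\sum_i\xi_i\le Cn,\qquad\sum_{i\in J_0}\sum_{j\ne i}\xi_{ij}\le Cn,\qquad\sum_{i\ne j}\xi_{ij}\le Cn^2.\tag{C.6}$$
Assume from now on that (C.6) and the conclusion of Lemma C.2 hold, and that the conclusion of Lemma C.4 holds in all three views. This event has probability at least $1-\delta$ and depends only on the true weights.

**Step 2: propagation from $J$.** Take any $\mathbf M\in\mathbb L_S$ and put $e=\|[\mathbf L^*,\mathbf M]\|_F$. By (C.3), $|(\mathcal RY)_{ij}|\le Ce$ for all pairs. Lemma C.2 supplies $Q_k,\alpha,\beta$ as in (C.4) such that
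$$\tilde Y^k_i:=Y^k_i-Q_kB^k_i-\beta\mathbf 1$$
has norm at most $Ce$ for $i\in J$. Use this definition for all $i\in U$, so that $\mathcal R\tilde Y=\mathcal RY$.

For $i\notin J$ and $j\in J_0$, the bounds on $(\mathcal R\tilde Y)_{ij}$ and $\tilde Y_j$ give $|\varphi_{B_i,\tilde Y_i}(B_j-w_{ij}\mathbf 1)|\le Ce$. Here we used $\gamma(\mathbf 1)=0$. By (C.2) and the definition of $\tau_i$,
$$|\tilde Y_i|\le C\xi_ie\qquad(i\in U).\tag{C.7}$$
Put $\tilde z_{ij}=z_{ij}-\alpha w_{ij}-\beta$. By (C.5), equation (C.3) also holds with $(\tilde Y,\tilde z)$ in place of $(Y,z)$ and the same $\Phi_{ij}$. Subtracting its three instances from one another gives $|\gamma(B_i-B_j)|\,|\tilde z_{ij}|\le C(e+|\tilde Y_i|+|\tilde Y_j|)$. Therefore
$$|\tilde z_{ij}|\le C\xi_{ij}e.\tag{C.8}$$

**Step 3: the remaining weights at $S$.** Fix a view and drop its index. Put $Q=Q_k-\alpha I$, which is symmetric with $Q\mathbf 1=0$. The block of $\mathbf M-\alpha\mathbf L^*-n\beta\mathbf\Pi$ for this view has the form
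$$\begin{pmatrix}\tilde Z&-(BQ+\tilde Y)\\-(BQ+\tilde Y)^\top&F\end{pmatrix}.$$
The off-diagonal entries of $\tilde Z$ are $-\tilde z_{ij}$, and its diagonal entries are $\sum_j\tilde z_{ij}+\langle\tilde Y_i,\mathbf 1\rangle$. By (C.6)–(C.8), $\|\tilde Z\|_F\le Cn^2e$ and $\sum_i|\tilde Y_i|\le Cne$. Each row of $\tilde Z$ indexed by $J_0$ has $\ell_1$ norm at most $Cne$.

Subtracting $\alpha\mathbf L^*+n\beta\mathbf\Pi$ does not change the commutator with $\mathbf L^*$. If $E$ is the $U\times S$ block of that commutator, then
$$HBQ+B(F-QG)=-E+\tilde ZB-H\tilde Y+\tilde YG.$$
The diagonal entries of $H$ and $G$ are at most $n$, and their other entries are at most $1$ in absolute value. The rows of the right side indexed by $J_0$ therefore have norm at most $Cne$.

Apply Lemma C.4 to each column. It gives $\|Q\|_F\le Cn^{3/2}e$ and $\|F-QG\|_F\le Cn^{5/2}e$. Hence $\|BQ\|_F\le Cn^2e$ and $\|F\|_F\le Cn^{5/2}e$. Combining the blocks and the views,
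$$\|\mathbf M-\alpha\mathbf L^*-n\beta\mathbf\Pi\|_F\le Cn^{5/2}e.$$
This is (5.1). Lemma A.3 and (F1) then give (5.2). $\square$

### C.5 PROOF OF COROLLARY 5.3

For an uneven triple, $w_{p'm}-w_{pm}=(e_p-e_{p'})^\top L^{(1)}e_m$, where the $e_i$ are coordinate vectors. This number is unchanged when a multiple of $I-\mathbf 1\mathbf 1^\top/n$ is subtracted from $L^{(1)}$. The extreme eigenvalues $\lambda_-\le\lambda_+$ of $L^{(1)}$ on $\mathbf 1^\perp$ therefore satisfy $\lambda_+-\lambda_-\ge\omega$. Since $\|\mathbf\Sigma\|_2\le1$, we have $\kappa\le1/\omega$, so the hypothesis on $d$ implies $d\ge n$.

Put $\nu=\|\mathbf L^*-\bar\lambda\mathbf\Pi\|_F\le\sqrt3\,n^{3/2}$. On the event where (5.1) and (F1) hold, one choice of the sign of $\widehat{\mathbf M}$ gives
$$\|\nu\widehat{\mathbf M}-(\mathbf L^*-\bar\lambda\mathbf\Pi)\|_F\le\epsilon':=\frac{Cn^{9/2}}{\kappa\sqrt d}.$$
The vector $u$ of Algorithm 1 has $u^\top\Sigma^{(1)}u\ge f_1(\lambda_-)-2\eta$. Monotonicity and (A3) give $u^\top L^{(1)}u\le\lambda_-+2\eta/\kappa$. Likewise $u'^\top L^{(1)}u'\ge\lambda_+-2\eta/\kappa$. The bound on $d$ ensures $4\eta/\kappa+2\epsilon'<\omega$, so the algorithm selects this sign.

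Every weight of $\nu\widehat{\mathbf M}$ is then within $\epsilon'$ of $W^{(k)}_{ij}-\bar\lambda/n$. The true weights range from $0$ to $1$. After the final rescaling the error is at most $4\epsilon'/(1-2\epsilon')\le\varepsilon$.

Finally, assume the degree condition. In view 1, Gershgorin's theorem gives $\lambda_{\min}(G)-\lambda_{\max}(H)\ge\theta n-r$, while $\|B\|_2\le\sqrt{rn}$. For $n\ge Cr/\theta^2$, the $r$ largest eigenvalues of $L^{(1)}$ are separated from the others by at least $\theta n/2$. By the Davis–Kahan theorem, their spectral projector is within $1/8$ in spectral norm of the coordinate projector onto $S$.

This is also the projector for the $r$ smallest eigenvalues of $\Sigma^{(1)}$ on $\mathbf 1^\perp$, where the gap is at least $\kappa\theta n/2$. The bound on $d$ gives $\eta\le c\kappa\theta n$. Hence the corresponding projector of $\widehat\Sigma^{(1)}$, compressed to $\mathbf 1^\perp$, is within a further $1/8$. Its diagonal entries exceed $1/2$ exactly on $S$, which identifies $S$ from the data. $\square$
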